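# Horizon-Free Minimax Rates for Learning Controls with Mean-Field Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many paths of an uncontrolled stochastic environment are needed to learn a near-optimal feedback control. Suppose that the total cost lies in $[0,B]$, that an optimal control is a mean-field neural network of relative entropy at most $K$, and that departing from it by $\delta$ in root mean square costs at most $H\delta^\alpha$ in expectation. We construct a Gibbs estimator whose excess cost is $O\big(H^{1/(1+\alpha)}(B^2K/n)^{\alpha/(2+2\alpha)}\big)$, and prove a lower bound which matches in every parameter. The constant is universal: it involves neither the horizon nor any dimension, and no convexity, continuity of the dynamics or Markov property is assumed. In contrast, entropy-regularised empirical risk minimisation can need exponentially many paths in the horizon, at every regularisation strength. Finally, we show that a general class of controls can be learned uniformly in the horizon if and only if its sequential fat-shattering dimension is finite at every scale.

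## 1 Introduction

### 1.1 Motivation

Many control problems are driven by a process which the controller observes but cannot influence, such as asset returns, demand or wind. Any feedback rule can be replayed on recorded paths of this *stochastic environment*, so a neural network can be fitted without modelling the environment at all. The danger is *overlearning*: a flexible network recognises each training path from its beginning and then acts on its future (Reppen and Soner [22]).

Baros, Cohen and Reisinger [3] address this by taking the mean-field limit of the network and penalising the relative entropy of its parameter measure. They prove that in-sample and out-of-sample costs then differ by $O(1/n)$ in expectation. Their theorem requires the pathwise cost-to-go to be convex in the parameter measure. Its constant is obtained by propagating perturbations through all $T$ periods, and involves moments of order up to $4T+14$. Moreover, as they point out, a small generalisation error does not make the learned control close to optimal.

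This leaves open the question behind their work. If the optimal control is a network of moderate entropy, how many paths are needed to learn it, and must this number grow with the horizon? We answer this question up to constants. Entropy turns out to be the right measure of complexity, although using it as a penalty can fail badly.

### 1.2 Current Literature

The *mean-field generalisation theory* of [3] builds on that of Aminian et al. [2] for supervised learning. Among results on the *distance to optimality*, Huré et al. [13] analyse backward neural schemes under a bounded-density condition, and Bokanowski et al. [5] obtain approximation bounds without that condition by Gronwall estimates. The closest statistical result is due to He et al. [11]. For random-feature networks, Lipschitz dynamics and i.i.d. innovations, they bound the excess cost by $C(\log n/n)^{1/4}$, where $C$ contains powers of a closed-loop Lipschitz constant up to order $T-1$. Wang et al. [25] find minimax rates for greedy policies, assuming concentrability and a uniformly $n^{-1/2}$-accurate estimate of the Q-function.

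*Reusing trajectories* to evaluate many policies goes back to Kearns et al. [17] and Ng and Jordan [19], whose bounds need a finite VC or pseudo-dimension and grow with the horizon. Such growth is inherent in uniform convergence. The $T$-step outputs of a class of Littlestone dimension $L$ have VC dimension $O(L\log T)$, and this is sharp (Joshi et al. [14], Doron-Arad et al. [7]).

Our construction borrows from *imitation and online learning*. Training on the states visited by the current control is the idea of DAgger (Ross et al. [24]), and our sensitivity assumption is a continuous-action form of the recoverability condition used there and in Foster et al. [10]. Those methods observe an expert's actions, whereas we must guess them. Running a learner on guessed labels is a device of Ben-David et al. [4] and Hopkins et al. [12]. We apply it to the exponentiated gradient update of Kivinen and Warmuth [18], with Gaussian tilts resembling stochastic localisation (Eldan [9]), and conclude by a standard PAC-Bayes argument (Catoni [6]).

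### 1.3 Main Contributions

With $B,H,\alpha,K$ as in Assumption 1 below, set

$$
R_n:=\min\Big\{B,\ H,\ H^{\frac1{1+\alpha}}\Big(\frac{B^2K}{n}\Big)^{\frac{\alpha}{2+2\alpha}}\Big\}.\tag{1}
$$

We prove the following.

- From $2n$ paths, one can learn a mean-field feedback control with expected excess cost at most $4R_n$, for any horizon, dimension and measurable dynamics (Theorem 7). The rate is $n^{-1/4}$ for Lipschitz Q-functions and $n^{-1/3}$ at smooth interior optima. In the latter case it improves to $n^{-1/2}$ for strongly convex problems.
- No learner can improve on $R_n$ by more than a universal factor, even with smooth dynamics and a horizon of order $\log n$ (Theorem 9). The sample complexity at accuracy $\epsilon\ll\min\{B,H\}$ is therefore of order $B^2K\epsilon^{-2}(H/\epsilon)^{2/\alpha}$.
- Without convexity, the estimator of [3] can fail until $n$ is exponential in $T$, whatever its regularisation strength and reference control, on a problem where $B$, $H$ and $K$ are constants (Theorem 10).
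- A general class of controls is learnable uniformly in the horizon exactly when its sequential fat-shattering dimension is finite at every scale (Theorem 12).

To our knowledge, these are the first matching, horizon-free bounds for learning neural feedback controls from paths of the environment. Unlike [3], we assume bounded costs and neurons, and our estimator is not computed by gradient descent.

Section 2 states the problem. Section 3 constructs the estimator and proves the key lemma, and Section 4 derives the upper bounds. Sections 5 and 6 contain the minimax lower bound and the overlearning example. Section 7 treats general classes, and Section 8 determines the number of simulations required.

## 2 Problem Formulation

### 2.1 The Control Problem

The environment $Z=(Z_0,\dots,Z_T)$ has an unknown law $\nu$, with arbitrary dependence over time. States and environment values lie in Borel subsets of Euclidean spaces, and actions lie in the closed unit ball $\mathcal U$ of $\mathbb R^q$. A feedback control $u=(u_t)_{t<T}$ generates the states

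$$
X^u_0=x_0(Z_0),\qquad X^u_{t+1}=h_t\big(X^u_t,u_t(X^u_t),Z_{t+1}\big),
$$

and the costs

$$
\ell(u,Z)=\sum_{t<T}c_t\big(X_t^u,u_t(X_t^u)\big)+\Phi(X_T^u),\qquad J(u)=\mathbb E\,\ell(u,Z).
$$

The maps $x_0,h_t,c_t,\Phi$ are known and measurable, and $c_t,\Phi$ are bounded. We write $u(s)=u_t(x)$ for $s=(t,x)$. A *learner* is a measurable, possibly randomised, rule which turns i.i.d. paths of $Z$ into a control.

Fix known probability weights $(w_t)_{t<T}$, the main case being $w_t=1/T$. The occupation measure of $u$, and the associated norm, are

$$
\mu_u:=\sum_{t<T}w_t\,\mathrm{Law}(t,X_t^u),\qquad \|f\|_u:=\Big(\int|f|^2\,\mathrm d\mu_u\Big)^{1/2}.
$$

### 2.2 Mean-Field Controls and Assumptions

Let $\gamma$ be a probability measure on a parameter space $\Theta$, and let $\phi(\theta,t,x)\in\mathcal U$ be a measurable neuron. A probability measure $m$ on $\Theta$ defines the control

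$$
u_m(s):=\int_\Theta\phi(\theta,s)\,m(\mathrm d\theta).
$$

This covers a single network shared between dates. It also covers the separate networks of [3]: take a product parameter space, and let $\phi$ read the $t$-th coordinate at time $t$. The relative entropies of the separate networks then add.

**Assumption 1.** There are a benchmark control $u^*$ and constants $B,H,K>0$, $\alpha\in(0,2]$ and $\varepsilon_0\ge0$ such that:

i. $0\le\ell\le B$;

ii. $J(u)-J(u^*)\le H\|u-u^*\|_u^\alpha$ for every feedback control $u$;

iii. some $m^*$ satisfies $\mathrm{KL}(m^*\|\gamma)\le K$ and $\|u_{m^*}-u^*\|_u\le\varepsilon_0$ for every $u$.

The learner knows the constants, but not $u^*$ or $m^*$. The benchmark will usually be optimal, although this is not required. Condition (ii) can be checked one period at a time. Let $Q^*_t(x,a)$ be the conditional expectation, given $Z_{0:t}$, of the cost of taking action $a$ in state $x$ at time $t$ and following $u^*$ afterwards.

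**Lemma 2.** *Suppose that, almost surely, for all $t$, all $a\in\mathcal U$ and all states $x$ reachable at time $t$ along $Z_{0:t}$,*

$$
Q_t^*(x,a)-Q_t^*\big(x,u_t^*(x)\big)\le Hw_t\,|a-u^*_t(x)|^\alpha.\tag{2}
$$

*Then $J(u)-J(u^*)\le H\int|u-u^*|^\alpha\,\mathrm d\mu_u$ for all $u$, and Assumption 1(ii) holds.*

*Proof.* This is the performance difference argument of Kakade and Langford [16]. Let $u^{(t)}$ follow $u$ before time $t$ and $u^*$ from then on. Since $X_t^u$ is a function of $Z_{0:t}$,

$$
J(u^{(t+1)})-J(u^{(t)})=\mathbb E\big[Q_t^*(X_t^u,u_t(X_t^u))-Q_t^*(X_t^u,u^*_t(X_t^u))\big].
$$

Sum over $t$, and apply (2) followed by Jensen's inequality. ∎

**Remark 3.** Condition (2) concerns the *expected* cost-to-go of *one* control, so individual trajectories may be chaotic. With uniform weights, the following cases are typical.

- Consider an Euler scheme $h_t(x,a,z)=x+b_t(x,a)/T+\varsigma_t(x)z$ with independent increments and running cost $c(x,a)/T$. If $b_t$ and $c$ are $L$-Lipschitz in $a$, and the cost-to-go of $u^*$ is $L'$-Lipschitz in $x$, then (2) holds with $\alpha=1$ and $H=L(1+L')$.
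- If $u_t^*(x)$ is an interior minimiser of $Q_t^*(x,\cdot)$ and $a\mapsto Q^*_t(x,a)-Hw_t|a|^2$ is concave, then (2) holds with $\alpha=2$. Indeed, the linear term in the quadratic upper bound must vanish at an interior minimum.
- Suppose that actions affect states and costs only through $a_t/T+\varsigma W_{t+1}/\sqrt T$. Here the $W_t$ are i.i.d. standard Gaussian, are independent of the rest of $Z$, and appear nowhere else. The laws of these noisy actions under $u$ and $u^*$, jointly with the rest of $Z$, have relative entropy $\|u-u^*\|_u^2/(2\varsigma^2)$. By Pinsker's inequality, *every* benchmark then satisfies Assumption 1(ii) with $\alpha=1$ and $H=B/(2\varsigma)$.

The horizon will enter our upper bounds only through $B$, $H$ and $K$, and Theorem 9 shows that this remaining dependence is necessary.

Besides the inequalities of Hoeffding and Pinsker, we use the Gibbs variational formula. For a probability measure $\pi$ and a bounded measurable $f$,

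$$
\log\int e^f\,\mathrm d\pi=\max_\rho\Big\{\int f\,\mathrm d\rho-\mathrm{KL}(\rho\|\pi)\Big\},\tag{3}
$$

and the maximum is attained at $\rho\propto e^f\pi$.

## 3 A Gibbs Measure over Tilts

Two parameter measures at very small relative entropy can produce entirely different trajectories. We therefore search a small random family of measures in place of the whole entropy ball.

Split the $2n$ paths into training paths $Z^{(1)},\dots,Z^{(n)}$ and further paths $\widetilde Z^{(1)},\dots,\widetilde Z^{(n)}$. Put $J_n(u):=\frac1n\sum_i\ell(u,Z^{(i)})$. Draw independent times $t_1,\dots,t_n$ from $w$, and call $A_j=(\widetilde Z^{(j)},t_j)$ the $j$-th *anchor*. Write $A=(A_1,\dots,A_n)$.

**Definition 4.** Let $\eta=\sqrt{2K/n}$. Given $A$ and $\xi=(\xi_1,\dots,\xi_n)\in(\mathbb R^q)^n$, set $m_1=\gamma$ and, recursively,

$$
S_j:=\Big(t_j,\ X_{t_j}^{u_{m_j}}\big(\widetilde Z^{(j)}\big)\Big),\qquad
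m_{j+1}(\mathrm d\theta)\propto e^{\eta\,\xi_j\cdot\phi(\theta,S_j)}\,m_j(\mathrm d\theta).\tag{4}
$$

For $\omega=(I,\xi)$ with $I\in\{1,\dots,n\}$, write $u_\omega:=u_{m_I}$. Let $\pi$ be the law under which $I$ is uniform and $\xi$ is an independent standard Gaussian vector. For $\beta>0$, the *tilted Gibbs control* is $\widehat u:=u_{\widehat\omega}$, where $\widehat\omega$ is drawn once from

$$
\widehat\pi(\mathrm d\omega)\propto e^{-\beta J_n(u_\omega)}\,\pi(\mathrm d\omega).
$$

These objects are jointly measurable in $(A,\omega)$, by induction on $j$. Once drawn, $\widehat u$ is an ordinary feedback control, whose parameter measure has density proportional to $\exp\{\eta\sum_{j<I}\xi_j\cdot\phi(\theta,S_j)\}$ with respect to $\gamma$. The minimisers in [3] have the same exponential form, but their coefficients are pathwise derivatives of the cost, which may be exponentially large. Here the coefficients have a Gaussian prior, and each state $S_j$ is generated by the control about to be updated.

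The key point is that a small change to $\pi$ makes $u_\omega$ close to $u_{m^*}$ *on the states which $u_\omega$ itself visits*.

**Lemma 5.** *Let $\mathrm{KL}(m^*\|\gamma)\le K$ and $\delta\ge2\sqrt{K/n}$. There is a probability kernel $\rho_A(\mathrm d\omega)$, depending on the anchors but not on the training paths, such that*

$$
\mathbb E\int\|u_\omega-u_{m^*}\|_{u_\omega}^2\,\rho_A(\mathrm d\omega)\le\delta^2,\qquad
\mathbb E\,\mathrm{KL}(\rho_A\|\pi)\le\frac{4K}{\delta^2}.
$$

*Proof.* Put $\kappa=4K/(n\delta^2)\le1$. Let $G_1,\dots,G_n$ be independent standard Gaussian vectors, independent of $A$, and run (4) with

$$
\xi_j=G_j+\frac{\kappa}{\eta}\Delta_j,\qquad \Delta_j:=u_{m^*}(S_j)-u_{m_j}(S_j).
$$

This is well defined, because $\Delta_j$ depends only on $A_1,\dots,A_j$ and $\xi_1,\dots,\xi_{j-1}$. Take $I$ uniform and independent, and let $\rho_A$ be the conditional law of $(I,\xi)$ given $A$.

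Write $D_j=\mathrm{KL}(m^*\|m_j)$. This is integrable, since $|\log(\mathrm dm_j/\mathrm d\gamma)|\le2\eta\sum_{i<j}|\xi_i|$. By (4),

$$
D_{j+1}-D_j=-\eta\,\xi_j\cdot u_{m^*}(S_j)+\log\int e^{\eta\,\xi_j\cdot\phi(\theta,S_j)}\,m_j(\mathrm d\theta).
$$

We integrate over $G_j$, with $A$ and $G_1,\dots,G_{j-1}$ fixed. Jensen's inequality, the bound $|\phi|\le1$ and then Hoeffding's lemma give

$$
\begin{aligned}
\mathbb E_{G_j}[D_{j+1}-D_j]
&\le-\kappa\Delta_j\cdot u_{m^*}(S_j)+\frac{\eta^2}{2}+\log\int e^{\kappa\Delta_j\cdot\phi(\theta,S_j)}\,m_j(\mathrm d\theta)\\
&\le-\kappa|\Delta_j|^2+\frac{\kappa^2}{2}|\Delta_j|^2+\frac{\eta^2}{2}
\ \le\ -\frac\kappa2|\Delta_j|^2+\frac Kn.
\end{aligned}
$$

Summing over $j$, and using $D_1\le K$ and $D_{n+1}\ge0$, we find

$$
\sum_{j=1}^n\mathbb E|\Delta_j|^2\le\frac{4K}{\kappa}=n\delta^2.\tag{5}
$$

The measure $m_j$ is a function of $(A_i,G_i)_{i<j}$, and $A_j$ is independent of these variables. Conditionally on them, $S_j$ therefore has law $\mu_{u_{m_j}}$. Hence $\mathbb E|\Delta_j|^2=\mathbb E\|u_{m_j}-u_{m^*}\|^2_{u_{m_j}}$, and averaging over $I$ gives the first claim.

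Given $A$ and the earlier tilts, $\xi_j$ is Gaussian with mean $\kappa\Delta_j/\eta$ and identity covariance. The chain rule for relative entropy and (5) give

$$
\mathbb E\,\mathrm{KL}(\rho_A\|\pi)=\frac{\kappa^2}{2\eta^2}\sum_{j=1}^n\mathbb E|\Delta_j|^2\le\frac{\kappa^2n}{4K}\cdot\frac{4K}{\kappa}=\frac{4K}{\delta^2}.\qquad∎
$$

The proof never compares the trajectories of two different controls, which is why the dynamics and the horizon play no role. The kernel $\rho_A$ depends on $m^*$ and is used only in the analysis.

## 4 Bounding the Excess Cost

**Theorem 6.** *Suppose that Assumption 1 holds, and let $\beta>0$ and $\delta\ge2\sqrt{K/n}$.*

*i. The generalisation error satisfies $\big|\mathbb E[J(\widehat u)-J_n(\widehat u)]\big|\le\beta B^2/(2n)$.*

*ii. The excess cost satisfies*

$$
\mathbb EJ(\widehat u)-J(u^*)\le H(\delta+\varepsilon_0)^\alpha+\frac{4K}{\beta\delta^2}+\frac{\beta B^2}{8n}.
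$$

*iii. Suppose further that, for some $V\ge B$ and all $u$,*

$$
\mathbb E\big[(\ell(u,Z)-\ell(u^*,Z))^2\big]\le V\big(J(u)-J(u^*)\big).\tag{6}
$$

*Then, for $\beta=n/(2V)$,*

$$
\mathbb EJ(\widehat u)-J(u^*)\le2H(\delta+\varepsilon_0)^\alpha+\frac{16VK}{n\delta^2}.
$$

*Proof.* Part (i) is the usual stability of Gibbs measures (see Xu and Raginsky [26]). Let $\widehat\pi'$ be the measure obtained on replacing $Z^{(1)}$ by an independent copy $Z'$. By symmetry, the generalisation error equals $\mathbb E\int\ell(u_\omega,Z')\,(\widehat\pi-\widehat\pi')(\mathrm d\omega)$. Put $g(\omega)=\ell(u_\omega,Z^{(1)})-\ell(u_\omega,Z')$. The measures proportional to $e^{r\beta g/n}\widehat\pi$, for $r\in[0,1]$, join $\widehat\pi$ to $\widehat\pi'$. Along this path, the mean of $\ell(u_\omega,Z')$ has derivative $\frac\beta n\mathrm{Cov}(\ell(u_\omega,Z'),g)$, whose absolute value is at most $\frac\beta n\cdot\frac B2\cdot B$.

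For the other parts, note from (3) that $\widehat\pi$ minimises $\int J_n(u_\omega)\,\rho(\mathrm d\omega)+\beta^{-1}\mathrm{KL}(\rho\|\pi)$ over $\rho$. We compare it with $\rho_A$, under which $J_n$ is an unbiased estimate of $J$. By Assumption 1,

$$
J(u_\omega)-J(u^*)\le H\big(\|u_\omega-u_{m^*}\|_{u_\omega}+\varepsilon_0\big)^\alpha.
$$

Lemma 5 and the inequalities of Jensen and Minkowski therefore give

$$
\mathbb E\Big[J_n(\widehat u)+\frac1\beta\mathrm{KL}(\widehat\pi\|\pi)\Big]-J(u^*)\le H(\delta+\varepsilon_0)^\alpha+\frac{4K}{\beta\delta^2}.\tag{7}
$$

Next, let $f$ be a bounded random function with $\mathbb E[e^{f(\omega)}\mid A]\le1$ for each $\omega$. Then (3) and Jensen's inequality give

$$
\mathbb Ef(\widehat\omega)\le\mathbb E\,\mathrm{KL}(\widehat\pi\|\pi).\tag{8}
$$

By Hoeffding's lemma, we may take $f(\omega)=\beta(J(u_\omega)-J_n(u_\omega))-\beta^2B^2/(8n)$. Combining (7) and (8) proves (ii).

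For (iii), fix $u$ and put $Y=\ell(u,Z)-\ell(u^*,Z)$ and $r=1/(2V)$. Since $|rY|\le1$, condition (6) gives

$$
\mathbb Ee^{-rY}\le1-r\,\mathbb EY+r^2\,\mathbb EY^2\le e^{-r\,\mathbb EY/2}.
$$

We may thus take $f(\omega)=\frac\beta2(J(u_\omega)-J(u^*))-\beta(J_n(u_\omega)-J_n(u^*))$ in (8). Half the excess cost is then bounded by the left-hand side of (7). ∎

### 4.1 Balancing the Errors

**Theorem 7.** *Suppose that Assumption 1 holds with $\varepsilon_0=0$. Take*

$$
\delta=\Big(\frac{B^2K}{H^2n}\Big)^{\frac1{2+2\alpha}},\qquad\beta=\frac{4\sqrt{Kn}}{B\delta}.
$$

*Then*

$$
\mathbb EJ(\widehat u)-J(u^*)\le4R_n.
$$

*If $\alpha=2$ and (6) holds, the choice $\beta=n/(2V)$ gives $\mathbb EJ(\widehat u)-J(u^*)\le12\sqrt{HVK/n}$.*

*Proof.* The excess cost is at most $H\delta^\alpha+2B\delta^{-1}\sqrt{K/n}$. For $\delta\ge2\sqrt{K/n}$ this follows from Theorem 6(ii), and otherwise the bound exceeds $B$. For our $\delta$, the bound is three times the last term in (1). The excess cost is also at most $B$, and at most $2^\alpha H\le4H$.

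For the second claim, take $\delta^4=8VK/(Hn)$ in Theorem 6(iii). Again the bound exceeds $B$ if $\delta<2\sqrt{K/n}$. ∎

**Remark 8.** We note two consequences.

- *Strongly convex problems.* Suppose that, for each $Z$, the cost is $L$-Lipschitz and $\varrho$-strongly convex in the action sequence, for the norm $(\sum_tw_t|a_t|^2)^{1/2}$. Suppose also that $u^*$ is optimal among all adapted action processes. These form a convex set, so $J(u)-J(u^*)$ is at least $\varrho/2$ times the mean squared distance between the two action processes. Hence (6) holds with $V=\max\{B,2L^2/\varrho\}$.
- *Networks with no entropy bound.* Let $\gamma$ be uniform on $[0,1]^D$, let $\phi$ be $L$-Lipschitz in $\theta$ for the supremum norm, and let $u^*=u_m$ for an arbitrary $m$, such as a finite network of any width. Divide $\Theta$ into $N^D$ equal cubes, with $N=\lceil2+L\sqrt n\rceil$, and spread the mass of $m$ uniformly within each cube. This gives $K=D\log N$ and $\varepsilon_0\le n^{-1/2}\le2\sqrt{K/n}$. The proof above bounds the excess cost by six times the last term in (1).

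## 5 Optimality of the Rate

The next example uses angle doubling to turn a small change of action into a large change of pathwise cost, while the expected cost stays regular. The effect of such chaos on gradient estimates is well known (Parmas et al. [20]). Here it limits every learner.

**Theorem 9.** *There are universal constants $c,C>0$ with the following property. Let $B,H>0$, $\alpha\in(0,2]$, $K\ge1$, $n\ge1$ and*

$$
T\ge C+\frac2\alpha\log_2\frac H{R_n}.
$$

*Then there are a control problem of horizon $T$, with neuron $\tanh(\theta\cdot x)$ and standard Gaussian $\gamma$, and a finite family of laws $\nu$, such that:*

*i. under each law, an optimal control satisfies Assumption 1 and (2), with uniform weights and $\varepsilon_0=0$;*

*ii. every learner using $2n$ paths has expected excess cost at least $cR_n$ under one of the laws.*

*Proof.* **Parameters.** Let $g(r)=\mathbb E\tanh(r+\sqrt2G)$, with $G$ standard Gaussian. This function is odd and increasing, and $g_0:=\min_{[0,1]}g'$ lies in $(0,1]$. Put $\delta_1=(R_n/H)^{1/\alpha}\le1$, and let $k$ be the least integer such that $\delta:=\pi2^{-k-1}\le g_0\delta_1$. Then $k\ge1$ and $\delta>g_0\delta_1/2$. A suitable choice of $C$ ensures that $T_1:=T-k-1\ge T/2$. Set

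$$
d=\Big\lfloor\frac{2g_0^2K}{\delta^2}\Big\rfloor\ge\frac K{\delta_1^2},\qquad p=\frac{g_0^2R_n}{4B}\le\frac14.
$$

By (1) we have $R_n^2\delta_1^2\le B^2K/n$. It follows that

$$
Bp\le H\delta^\alpha,\qquad \frac{np^2}{d}\le\frac1{16}.\tag{9}
$$

**The problem.** Actions are scalar. The state is $(e_i,y)\in\mathbb R^{d+2}$, where $e_i$ is a basis vector of $\mathbb R^d$ and $y$ lies on the unit circle of $\mathbb C$. Initially $y_0=1$, and $i=Z_0$ is uniform on $\{1,\dots,d\}$. The index $i$ never changes, while

$$
y_{t+1}=\begin{cases}(1-Z_{t+1})\,y_t+Z_{t+1}e^{\mathrm ia_t},&t<T_1,\\ y_t^2,&T_1\le t<T-1,\\ Z_Ty_t,&t=T-1.\end{cases}
$$

The variables $Z_1,\dots,Z_{T_1}$ are i.i.d. Bernoulli$(1/T)$ and independent of $Z_0$, and $Z_{T_1+1},\dots,Z_{T-1}$ are zero. Under the law $\nu_\sigma$, for $\sigma\in\{\pm1\}^d$, the sign $Z_T\in\{\pm1\}$ has conditional mean $p\sigma_{Z_0}$ given the past. The only cost is $\Phi=\frac B2(1-\operatorname{Im}y_T)\in[0,B]$.

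Call $a_t$ *recorded* if $t<T_1$ and $Z_{t+1}=1$. Some action is recorded with probability $\bar p=1-(1-1/T)^{T_1}>1/3$. If none is, the cost is $B/2$. If the last recorded action is $a$, the conditional expected cost is $\frac B2(1-p\sigma_i\sin(2^ka))$. Since $2^k\delta=\pi/2$, the control $u^*(e_i,y)=\delta\sigma_i$ is optimal.

**The assumptions.** Let $r=g^{-1}(\delta)\le\delta/g_0$ and $m^*=\mathcal N((r\sigma,0,0),\mathrm{Id})$. Every state has squared norm $2$, so $u_{m^*}=u^*$. Also $\mathrm{KL}(m^*\|\gamma)=dr^2/2\le K$.

The action at any given time is the last one recorded with conditional probability at most $1/T$. Writing $v=(a-\delta\sigma_i)/\delta$, the left-hand side of (2) is therefore at most

$$
\frac{Bp}{2T}\Big(1-\cos\frac{\pi v}2\Big)\le\frac{Bp}T\min\{1,v^2\}\le\frac HT|a-\delta\sigma_i|^\alpha,
$$

by (9). This proves (i).

**The lower bound.** We use Assouad's method. For the learned control, let $b_i$ be the mean of $\operatorname{Im}y_{T-1}$ on a fresh path, given $Z_0=i$. Then $|b_i|\le\bar p$. Moreover $b_i$ depends only on the control, since the law of $Z_{0:T-1}$ does not involve $\sigma$. The excess cost under $\nu_\sigma$ is

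$$
\frac{Bp}{2d}\sum_{i=1}^d(\bar p-\sigma_ib_i).
$$

If $\sigma$ and $\sigma'$ differ in one coordinate, then by (9),

$$
\mathrm{KL}\big(\nu_\sigma^{\otimes2n}\,\big\|\,\nu_{\sigma'}^{\otimes2n}\big)=\frac{2np}{d}\log\frac{1+p}{1-p}\le\frac{6np^2}d<\frac12.
$$

By Pinsker's inequality, the two laws of the data are within $1/2$ in total variation. For uniform $\sigma$, this gives $\mathbb E[\sigma_ib_i]\le\bar p/2$. The average excess cost is thus at least $Bp\bar p/4\ge g_0^2R_n/48$. ∎

The dynamics here are smooth with a universal Lipschitz constant, the cost is affine in the final state, and the state is Markov. Such restrictions therefore do not improve the rate. The dimension $d$ grows polynomially with $n$, so the theorem concerns bounds which, like Theorem 7, are dimension-free.

## 6 Overlearning under Entropy Regularisation

The *Gibbs vector* of [3] is built backwards in time. Its $t$-th component minimises the empirical cost-to-go, started from the states of a reference control, plus $\lambda\,\mathrm{KL}(\cdot\|\gamma)$. In the example below only the first action has any effect. Whatever the reference control, the relevant component is then a minimiser of

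$$
m\mapsto J_n(u_m)+\lambda\,\mathrm{KL}(m\|\gamma).\tag{10}
$$

The same is true if the networks are trained jointly or share their parameters.

The state is $(v,y)\in[-1,1]\times\{y\in\mathbb C:|y|\le1\}$. We use the ReLU neuron $\frac12a(bv+c)_+$, with $\gamma$ uniform on $(a,b,c)\in[-1,1]^3$. Let $Z_0$ be uniform on $[0,1]$, let $Z_T$ be an independent fair sign, and let the other $Z_t$ vanish. Starting from $X_0=(Z_0,0)$, the first action $a_0$ leads to $X_1=(a_0,e^{\mathrm ia_0})$. The next $T-2$ steps square $y$, and the last multiplies it by $Z_T$. With $\bar u=3/16$, the only cost is

$$
\Phi(v,y)=2+(v-\bar u)^2+(1-2\bar uv)\operatorname{Im}y\in[0,5].
$$

The expected cost is simply $J(u)=2+\mathbb E(u_0(X_0)-\bar u)^2$. The optimal control $\bar u$ is represented by the uniform measure on $[0,1]\times[-\frac12,\frac12]\times[\frac12,1]$. Thus Assumption 1 holds with $w_0=1$, $B=5$, $H=1$, $\alpha=2$, $K=\log16$ and $\varepsilon_0=0$. Theorem 7 gives excess cost at most $17n^{-1/3}$ for every $T$.

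**Theorem 10.** *There is a universal $T_0$ such that the following holds for $T\ge T_0$ and $n\le2^{T/10}$, with probability at least $1-2^{-T/10}$. For every $\lambda>0$, every minimiser $\widehat m$ of (10) satisfies*

$$
\mathrm{KL}(\widehat m\|\gamma)\le2^{-T/2},\qquad J(u_{\widehat m})-\inf_uJ(u)\ge\frac1{30}.
$$

*If $\lambda\le2^{T/2}$, then also $J(u_{\widehat m})-J_n(u_{\widehat m})\ge9/10$.*

*Proof.* Minimisers exist, since (10) is weakly lower semicontinuous and $\Theta$ is compact. Write $z_i=Z_0^{(i)}$ and $\tau=2^{-3T/10}$. With probability at least $1-n^2\tau\ge1-2^{-T/10}$, the $z_i$ are pairwise at least $\tau$ apart. We work on this event.

**Interpolation.** We claim that, with $\Lambda=C\tau^{-2}$ for a universal $C$, every $r\in\mathbb R^n$ with $\Lambda\|r\|_\infty\le1$ admits a measure $m^r$ satisfying

$$
u_{m^r}(z_i)=r_i\ \text{ for all }i,\qquad\mathrm{KL}(m^r\|\gamma)\le\Lambda^2\|r\|_\infty^2.\tag{11}
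$$

Fix a smooth $\psi$ supported in $(-\frac12,\frac12)$ with $\psi(0)=1$. Put $F(v)=\sum_ir_i\psi((v-z_i)/\tau)$ and $f=\frac{576}7F''\mathbf 1_{[-1,1]}$. The summands have disjoint supports, so $\|f\|_\infty\le\Lambda\|r\|_\infty$ for a suitable $C$.

Let $m^r$ have density $1+af(-c/b)\mathbf 1_{\{b\ge1/2\}}$ with respect to $\gamma$. This is nonnegative, and integrates to one by symmetry in $a$. Substituting $c=-bz$, we find for $v\in[0,1]$ that

$$
u_{m^r}(v)=\frac1{16}\int_{-1}^1a^2\,\mathrm da\int_{1/2}^1b^2\,\mathrm db\int_{-1}^1f(z)(v-z)_+\,\mathrm dz=F(v).
$$

Relative entropy is bounded by the $\chi^2$-divergence, which is at most $\|f\|_\infty^2$. This proves (11).

**Comparison.** Put $\ell_0=1+\bar u^2$ and $\delta=\pi2^{1-T}$. On any path, the first action $v$ costs

$$
2+(v-\bar u)^2+(1-2\bar uv)Z_T\sin(2^{T-2}v)\ge\ell_0+v^2,
$$

with equality at the anticipative action $v=-\delta Z_T$. We have $\Lambda^2\delta^2=O(2^{-4T/5})$, so $2n\Lambda^2\delta^2\le2^{-T/2}$ for large $T$. Write $\widehat r_i=u_{\widehat m}(z_i)$, and compare $\widehat m$ with $m^r$ for $r_i=-\delta Z_T^{(i)}$. This gives

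$$
\frac1n\sum_i\widehat r_i^{\,2}+\lambda\,\mathrm{KL}(\widehat m\|\gamma)\le J_n(u_{\widehat m})-\ell_0+\lambda\,\mathrm{KL}(\widehat m\|\gamma)\le\delta^2(1+\lambda\Lambda^2).\tag{12}
$$

If $\lambda\Lambda^2\ge1$, then $\mathrm{KL}(\widehat m\|\gamma)\le2\Lambda^2\delta^2$. Otherwise $\|\widehat r\|_\infty^2\le2n\delta^2$, so (11) applies to $\widehat r$. The measure $m^{\widehat r}$ has the same empirical cost as $\widehat m$, and minimality gives $\mathrm{KL}(\widehat m\|\gamma)\le2n\Lambda^2\delta^2$. The first claim follows in both cases.

Since $u_\gamma=0$, Pinsker's inequality now gives $\sup|u_{\widehat m}|\le2^{1/2-T/4}$. As $\bar u^2>1/30$, the second claim holds for large $T$. Finally, for $\lambda\le2^{T/2}$, (12) gives $J_n(u_{\widehat m})\le\ell_0+O(2^{-3T/10})$, whereas $J\ge2$ and $\ell_0<1.04$. ∎

The network thus memorises the final sign of every training path at an exponentially small entropy cost, and learns nothing about the optimal control. This is consistent with [3], whose convexity assumption fails here. It shows that convexity of the expected cost is no substitute for convexity along each path.

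## 7 General Classes of Controls

Lemma 5 rests on an online learning inequality. We now show that online learnability is also necessary. Let $\mathcal F$ be a non-empty class of Borel functions from a Borel set $\mathcal S$ to $[-1,1]$, taken countable to avoid questions of measurability.

Consider a complete binary tree with $D$ levels, whose nodes carry labels $(s,r)\in\mathcal S\times\mathbb R$. It is *$\delta$-shattered* if, for each sequence of $D$ turns from the root, some $f\in\mathcal F$ has $f(s)\ge r+\delta$ at every right turn and $f(s)\le r-\delta$ at every left turn. The *sequential fat-shattering dimension* $\mathrm{sfat}_\delta(\mathcal F)$ is the supremum of such depths $D$, with value $-1$ for the empty class. Its finiteness at every scale characterises online learnability (Rakhlin et al. [21]).

**Definition 11.** A *model* is a problem as in Section 2.1, with scalar actions and $0\le\ell\le1$, together with a known Borel feature map $\mathsf s(t,x)\in\mathcal S$. A law $\nu$ is *regular* if, for some $f\in\mathcal F$, the control $f\circ\mathsf s$ is optimal and satisfies (2) with $H=\alpha=1$ and uniform weights. The class $\mathcal F$ is *learnable uniformly in the horizon* if, for each $\epsilon>0$, there is an $n$ such that every model admits a learner which uses $n$ paths and has expected excess cost at most $\epsilon$ under every regular law.

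**Theorem 12.** *The class $\mathcal F$ is learnable uniformly in the horizon if and only if $\mathrm{sfat}_\delta(\mathcal F)<\infty$ for all $\delta>0$. In that case, for $\epsilon\le1$ and $D=\mathrm{sfat}_{\epsilon/9}(\mathcal F)$, it suffices to use $O\big((D+1)\epsilon^{-2}\log((D+2)/\epsilon)\big)$ paths.*

*Proof.* **Sufficiency.** We feed guessed labels to the online predictor of [21]. Put $\delta=\epsilon/9$, and take a grid of $\lceil1/\delta\rceil$ points in $[-1,1]$ which covers it at radius $\delta$. For $\mathcal G\subseteq\mathcal F$, let $\mathcal G_{s,y}=\{g\in\mathcal G:|g(s)-y|\le\delta\}$. Let $p_{\mathcal G}(s)$ be the first grid point $y$ which maximises $\mathrm{sfat}_\delta(\mathcal G_{s,y})$. This is measurable, because each shattered tree is witnessed by a finite subset of the countable class.

Suppose that $f\in\mathcal G$ and $|f(s)-p_{\mathcal G}(s)|>5\delta$, and let $y$ be a grid point within $\delta$ of $f(s)$. Then

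$$
f\in\mathcal G_{s,y}\quad\text{and}\quad\mathrm{sfat}_\delta(\mathcal G_{s,y})<\mathrm{sfat}_\delta(\mathcal G).\tag{13}
$$

Otherwise the subclasses at $y$ and at $p_{\mathcal G}(s)$ would both have full dimension. These two grid points are more than $4\delta$ apart, so joining their trees at a root labelled by $s$ and their midpoint would give a deeper tree shattered by $\mathcal G$.

Draw $D$ batches of $L=\lceil\delta^{-1}\log((D+1)/\delta)\rceil$ anchors. Generation $0$ consists of $\mathcal F$. For each $\mathcal G$ in generation $j<D$, run the control $p_{\mathcal G}\circ\mathsf s$ on batch $j+1$, obtaining $L$ features $s$. The children of $\mathcal G$ are the non-empty classes $\mathcal G_{s,y}$, for these features and all grid points. Altogether there are at most $N=(D+1)(L\lceil1/\delta\rceil)^D$ classes.

Let $f\circ\mathsf s$ be the optimal control in Definition 11. Call a class $\mathcal G\ni f$ *good* if, under the occupation measure of $p_{\mathcal G}\circ\mathsf s$, the event $|p_{\mathcal G}-f|\circ\mathsf s>5\delta$ has probability at most $\delta$. By Lemma 2, its control has excess cost at most $7\delta$.

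If $\mathcal G\ni f$ is not good, then with conditional probability at least $1-e^{-L\delta}$ the next batch produces a child satisfying (13). A class of dimension zero containing $f$ is good, again by (13). Following one such branch, we find a good class with probability at least $1-De^{-L\delta}\ge1-\delta$.

Finally, choose the empirically best of the candidate controls on $n'=\lceil\delta^{-2}\log(2N)\rceil$ fresh paths. By Hoeffding's lemma, this adds at most $\sqrt{\log N/(2n')}\le\delta$ in expectation. The total is $9\delta=\epsilon$, using $DL+n'$ paths.

**Necessity.** Suppose that $\mathrm{sfat}_\delta(\mathcal F)=\infty$, so that $\delta\le1$. Fix $n$, take $k$ large, and put $T=10k$. Order $\{0,1\}^k$ lexicographically, and let $o(i,j)$ be $1$ if $i>j$ and $-1$ otherwise. Lemma 14 in Appendix A supplies functions $f_i\in\mathcal F$, features $s_j$, and a $(4/\delta)$-Lipschitz map $\chi:[-1,1]\to[-1,1]$, such that

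$$
\chi(f_i(s_j))=o(i,j)\qquad\text{for all }i,j\in\{0,1\}^k.
$$

*The environment.* Under the law $\nu_\vartheta$, for $\vartheta\in\{0,1\}^k$, the variables $Z_0,\dots,Z_{T-1}$ are constant. The last variable $Z_T$ is a copy of $\vartheta$ with each bit erased independently with probability $1/4$.

As in population recovery (Dvir et al. [8]), such data admit bounded unbiased estimators. Given $j$, let $d_l=\frac43(\vartheta_l-j_l)$ if bit $l$ is visible and $d_l=0$ if not. Put $d_{k+1}=-1$ and

$$
Y(j,Z_T)=\sum_{l=1}^{k+1}d_l\prod_{l'<l}(1-|d_{l'}|).
$$

For $l\le k$ we have $\mathbb Ed_l=\vartheta_l-j_l$ and $\mathbb E|d_l|=|\vartheta_l-j_l|$. By independence, $\mathbb EY(j,Z_T)=o(\vartheta,j)$. Each non-zero $d_l$ with $l\le k$ multiplies all later terms by $-1/3$, so $|Y|\le\frac43\sum_{l\ge0}3^{-l}=2$.

*The dynamics.* The state records the past actions, and the final state also records $Z_T$. The features follow a weighted binary search against a liar, in the spirit of Rivest et al. [23]. Initially every $i\in\{0,1\}^k$ has weight one. At time $t$, let $j_t$ be the first weighted median, so that each of $\{i\le j_t\}$ and $\{i\ge j_t\}$ carries at least half the weight. The feature at time $t$ is $s_{j_t}$.

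After action $a_t$, let $b_t=1$ if $\chi(a_t)\ge0$ and $b_t=-1$ otherwise. Halve the weight of each $i$ with $o(i,j_t)\ne b_t$, and set the weight of $j_t$ to zero. For either value of $b_t$, the total weight is multiplied by at most $3/4$. The cost, paid at the end, is

$$
\ell=\frac\delta{4T}\sum_{t<T}\big(2-Y(j_t,Z_T)\chi(a_t)\big)\in[0,1].
$$

Its expectation is

$$
\frac\delta4+\frac\delta{4T}\sum_{t<T}\big(1-o(\vartheta,j_t)\chi(a_t)\big).\tag{14}
$$

Every summand is nonnegative, and vanishes under $f_\vartheta\circ\mathsf s$ from any state. This control is therefore optimal, and the Lipschitz bound on $\chi$ gives (2) with $H=\alpha=1$. Thus each $\nu_\vartheta$ is regular.

*The excess cost.* Let $\vartheta$ be uniform. Given $n$ training paths, it is uniform over $2^U$ strings, where $U\sim\mathrm{Bin}(k,4^{-n})$ counts the bits never seen. The sequence $j_0,\dots,j_{T-1}$ is determined by the learned control. Hence, for large $k$,

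$$
\mathbb P\big(\vartheta\in\{j_0,\dots,j_{T-1}\}\big)\le T\,\mathbb E2^{-U}=10k\Big(1-\frac{4^{-n}}2\Big)^k\le\frac12.
$$

Off this event, the final weight of $\vartheta$ is $2^{-M}$, where $M$ counts the times with $b_t\ne o(\vartheta,j_t)$. Since $2^{-M}\le2^k(3/4)^{10k}$, we have $M\ge3k$. Each such time contributes at least one to the sum in (14). The average excess cost is therefore at least $\frac12\cdot\frac\delta4\cdot\frac3{10}>\delta/30$, whatever the value of $n$. ∎

For example, the class of single threshold neurons $\{\mathbf 1_{[r,\infty)}:r\in\mathbb Q\}$ has VC dimension one, but shatters trees of every depth. It cannot be learned uniformly in the horizon, although every entropy ball of infinitely wide networks can. A VC or Rademacher bound on the class of controls is therefore not enough to obtain Theorem 7.

## 8 Computational Aspects

Sampling from $\widehat\pi$ can be replaced by a finite search. We count simulations of the controlled system, and treat evaluations of $u_m$ as exact.

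**Algorithm 1 (Tilt Search).**

1. Draw $\omega_1,\dots,\omega_N$ independently from $\pi$.
2. Construct each $u_{\omega_i}$ by (4), using the same anchors.
3. Return the control with the least empirical cost $J_n$.

This uses at most $2nN$ simulations.

**Theorem 13.** *Let $K\ge1$, $0<\epsilon\le\min\{B,H\}$ and $M=K(H/\epsilon)^{2/\alpha}$. There are constants $c,C>0$, depending only on $\alpha$, such that:*

*i. under Assumption 1 with $\varepsilon_0=0$, if $n\ge CB^2M/\epsilon^2$, then Algorithm 1 with a suitable $N\le e^{CM}$ has excess cost at most $\epsilon$ with probability at least $2/3$;*

*ii. if $\epsilon\le c\min\{B,H\}$, any method which accesses the cost only through simulations, and has this guarantee on all such problems, needs at least $\frac23e^{cM}-1$ simulations in the worst case.*

*Proof.* For (i), choose $\delta$ with $H(5\delta)^\alpha=\epsilon/2$. Then $K/\delta^2$ is a constant multiple of $M$, and $\delta\ge2\sqrt{K/n}$ for large $C$. Let $E=\{\omega:\|u_\omega-u^*\|_{u_\omega}\le5\delta\}$. Controls indexed by $E$ have excess cost at most $\epsilon/2$.

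By Lemma 5 and Markov's inequality, with probability at least $1-\frac2{25}-\frac1{10}$ we have both $\rho_A(E)\ge\frac12$ and $\mathrm{KL}(\rho_A\|\pi)\le40K/\delta^2$. Applying (3) to $-\mathbf 1_E\log\pi(E)$ gives

$$
\rho_A(E)\log\frac1{\pi(E)}\le\mathrm{KL}(\rho_A\|\pi)+\log2,
$$

so that $\pi(E)\ge\frac14e^{-80K/\delta^2}$. With $N=\lceil12e^{80K/\delta^2}\rceil$, all draws miss $E$ with probability less than $\frac1{20}$.

By Hoeffding's inequality, all $N$ empirical costs are within $\epsilon/4$ of their means, except with probability at most $2Ne^{-n\epsilon^2/(8B^2)}\le\frac1{10}$. The failure probabilities sum to less than $1/3$.

For (ii), take $g$ and $g_0$ from the proof of Theorem 9. Choose $\delta$ with $H\delta^\alpha=8\epsilon$. For small $c$, we have $\delta\le g_0$ and $2\epsilon\le B$. Put $T=\lfloor2g_0^2K/\delta^2\rfloor\ge g_0^28^{-2/\alpha}M$. Consider a deterministic system whose state records its actions, with cost

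$$
\ell=\min\Big\{2\epsilon,\ \frac HT\sum_{t<T}|a_t-\delta\sigma_t|^\alpha\Big\},\qquad\sigma\in\{\pm1\}^T.
$$

Assumption 1 holds with uniform weights, $\phi(\theta,t,x)=\tanh\theta_t$, $\gamma=\mathcal N(0,2\,\mathrm{Id})$ and $m^*=\mathcal N(g^{-1}(\delta)\sigma,2\,\mathrm{Id})$.

A cost below $2\epsilon$ requires $a_t\sigma_t>0$ at more than $3T/4$ times. For fixed actions and uniform $\sigma$, this has probability at most $e^{-T/8}$. Fix the randomness of a method which makes $N$ simulations, and consider the queries and output it would produce if every answer were $2\epsilon$. With probability at least $1-(N+1)e^{-T/8}$, all of them do cost $2\epsilon$, and the method fails. Hence $N+1\ge\frac23e^{T/8}$. ∎

Algorithm 1 thus uses the optimal order of data, and the exponent in its number of candidates is also of optimal order. A faster method would have to exploit structure beyond Assumption 1. We leave open which additional structure allows a gradient-based method to attain the rate (1).

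## References

[1] N. Alon, R. Livni, M. Malliaris and S. Moran. Private PAC Learning Implies Finite Littlestone Dimension. *STOC*, 2019.

[2] G. Aminian, S. N. Cohen and Ł. Szpruch. Mean-Field Analysis of Generalization Errors. arXiv:2306.11623, 2023.

[3] B. Baros, S. Cohen and C. Reisinger. Mean-Field Generalisation Bounds for Learning Controls in Stochastic Environments. arXiv:2508.16001, 2025.

[4] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic Online Learning. *COLT*, 2009.

[5] O. Bokanowski, J.-F. Chassagneux, M. Scaratti and X. Warin. Neural Feedback Approximation for Stochastic Control with Degenerate Diffusions: Error Estimates and Numerical Analysis. arXiv:2607.10254, 2026.

[6] O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. Institute of Mathematical Statistics, 2007.

[7] I. Doron-Arad, I. Mehalel and E. Mossel. A Theory of Online Learning with Autoregressive Chain-of-Thought Reasoning. arXiv:2605.06819, 2026.

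[8] Z. Dvir, A. Rao, A. Wigderson and A. Yehudayoff. Restriction Access. *ITCS*, 2012.

[9] R. Eldan. Thin Shell Implies Spectral Gap up to Polylog via a Stochastic Localization Scheme. *Geometric and Functional Analysis*, 23, 2013.

[10] D. J. Foster, A. Block and D. Misra. Is Behavior Cloning All You Need? Understanding Horizon in Imitation Learning. arXiv:2407.15007, 2024.

[11] G. He, D. Filipović and L. Gonon. Random Feature Neural Networks for Stochastic Optimal Control. arXiv:2611.30804, 2026.

[12] M. Hopkins, D. M. Kane, S. Lovett and G. Mahajan. Realizable Learning Is All You Need. *COLT*, 2022.

[13] C. Huré, H. Pham, A. Bachouch and N. Langrené. Deep Neural Networks Algorithms for Stochastic Control Problems on Finite Horizon: Convergence Analysis. *SIAM Journal on Numerical Analysis*, 59, 2021.

[14] N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz and N. Srebro. A Theory of Learning with Autoregressive Chain of Thought. *COLT*, 2025.

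[15] Y. H. Jung, B. Kim and A. Tewari. On the Equivalence between Online and Private Learnability beyond Binary Classification. *NeurIPS*, 2020.

[16] S. Kakade and J. Langford. Approximately Optimal Approximate Reinforcement Learning. *ICML*, 2002.

[17] M. Kearns, Y. Mansour and A. Y. Ng. Approximate Planning in Large POMDPs via Reusable Trajectories. *NIPS*, 1999.

[18] J. Kivinen and M. K. Warmuth. Exponentiated Gradient versus Gradient Descent for Linear Predictors. *Information and Computation*, 132, 1997.

[19] A. Y. Ng and M. I. Jordan. PEGASUS: A Policy Search Method for Large MDPs and POMDPs. *UAI*, 2000.

[20] P. Parmas, C. E. Rasmussen, J. Peters and K. Doya. PIPPS: Flexible Model-Based Policy Search Robust to the Curse of Chaos. *ICML*, 2018.

[21] A. Rakhlin, K. Sridharan and A. Tewari. Online Learning via Sequential Complexities. *Journal of Machine Learning Research*, 16, 2015.

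[22] A. M. Reppen and H. M. Soner. Deep Empirical Risk Minimization in Finance: Looking into the Future. *Mathematical Finance*, 33, 2023.

[23] R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann and J. Spencer. Coping with Errors in Binary Search Procedures. *Journal of Computer and System Sciences*, 20, 1980.

[24] S. Ross, G. J. Gordon and J. A. Bagnell. A Reduction of Imitation Learning and Structured Prediction to No-Regret Online Learning. *AISTATS*, 2011.

[25] S. Wang, J. Blanchet and P. Glynn. Fast Convergence of Policy Regret in Learning Stochastic Optimal Control. arXiv:2605.26361, 2026.

[26] A. Xu and M. Raginsky. Information-Theoretic Analysis of Generalization Capability of Learning Algorithms. *NIPS*, 2017.

## A Extracting Thresholds from Shattered Trees

The following is a real-valued form of an argument of Shelah and Hodges; see Alon et al. [1] and Jung et al. [15]. We include a proof of the version used in Theorem 12.

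**Lemma 14.** *If $\mathrm{sfat}_\delta(\mathcal F)=\infty$, then for every $N$ there are $f_1,\dots,f_N\in\mathcal F$, $s_1,\dots,s_N\in\mathcal S$ and a $(4/\delta)$-Lipschitz map $\chi:[-1,1]\to[-1,1]$ such that $\chi(f_i(s_j))$ equals $1$ for $i>j$ and $-1$ for $i\le j$.*

*Proof.* A *subtree* of depth zero is empty. A subtree of depth $h+1$ consists of a node, a subtree of depth $h$ among its left descendants, and another among its right descendants. Subtrees of shattered trees are shattered.

Colour the nodes of a tree of depth $D$, and let $h_c$ be the largest depth of a subtree of colour $c$. We claim that $\sum_ch_c\ge D$. The vector $(h_c)$ dominates the corresponding vectors for the two halves below the root, each of which has sum at least $D-1$ by induction. If those two vectors differ, their coordinatewise maximum has sum at least $D$. If they agree, the root increases the entry for its own colour by one. This proves the claim.

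Partition $[-1,1]$ into $p=\lceil2/\delta\rceil$ intervals of length at most $\delta$. Suppose that $\mathcal G\subseteq\mathcal F$ shatters a tree of depth $D\ge1$. Choose $f\in\mathcal G$, and colour each node by the interval containing the value of $f$ there. There is a monochromatic subtree of depth at least $D/p$. Let $c$ be the midpoint of its interval, and let $(s,r)$ label its root.

If $r\ge c$, put $\varsigma=1$ and retain the right half of this subtree. Otherwise put $\varsigma=-1$ and retain the left half. The retained tree has depth at least $D/p-1$, and is shattered by $\{g\in\mathcal G:\varsigma(g(s)-c)\ge\delta\}$.

Starting from a sufficiently deep tree, repeat this step $2pN$ times. We obtain tuples $(f_i,s_i,c_i,\varsigma_i)$ with

$$
|f_i(s_j)-c_i|\le\frac\delta2\quad(i\le j),\qquad\varsigma_j\big(f_i(s_j)-c_j\big)\ge\delta\quad(i>j).
$$

At least $N$ indices share the same pair $(c,\varsigma)$. Keep these indices, and let $\chi(a)$ be the truncation of $4\varsigma(a-c)/\delta-3$ to $[-1,1]$. ∎
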